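# On the Attainability of Verifiable Guarantees for Conditional Probability Estimates in the Agnostic Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Without assumptions on the data, no test can confirm that a classifier outputs the true conditional probabilities. Weaker guarantees such as calibration can be confirmed, and they have mostly been studied one at a time. We treat all of them at once. A prover examines a classifier and $n$ validation samples in any way that is fair to the true probabilities. A learner has $N$ training samples and knows nothing else about the distribution. We solve this game exactly: with $K$ labels, the expected log-evidence that a prover can force against every learner has supremum

$$\frac{n\ln K}{\lfloor N/(n-1)\rfloor+1}.$$

For provers that only accept or reject, $\Theta(n^2\ln K/\epsilon^2)$ training samples are necessary and sufficient to bring the rejection probability within $\epsilon$ of the prover's level. Thus every guarantee that can be verified with $n$ samples can be attained, on every distribution, with $O(n^2\ln K)$. We also obtain tight bounds for multi-sample outcome indistinguishability, and a reduction from agnostic learning to refutation with optimal quadratic overhead.

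## 1 Introduction

A classifier that reports probabilities is useful only if those probabilities can be trusted. Gao, Parameswaran and Peng (2017) asked what can be guaranteed about them when nothing is known about the distribution. They showed that no prover with access to a validation set can certify closeness to the true conditional probabilities. They then introduced a calibration measure that can be certified, and proposed learning under a calibration constraint.

Calibration is only one of the properties that a validation set can check. A prover may examine subgroups, compare similar points, search for algebraic patterns in the residuals, or read the code of the classifier and design a test against it. Each prover defines a guarantee. The general question is which of these guarantees a learner can deliver, and at what cost in data.

We show that a learner can deliver any of them, and we determine the worst-case cost exactly.

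**Summary of Notation**

- $\mathcal X$ is a discrete feature space, and $\mathcal Y$ is a set of $K\ge2$ labels.
- $\mathcal P$ is an arbitrary distribution on $\mathcal X\times\mathcal Y$.
- A fuzzy classifier $f$ assigns a distribution $f(\cdot|x)$ on $\mathcal Y$ to each $x$.
- $\mathcal P_f$ has the same feature marginal as $\mathcal P$, with labels drawn from $f$.
- $\mathcal L(f)=\mathbb E_{\mathcal P}[-\ln f(Y|X)]$ is the log loss, and $\Delta(f)=\mathcal L(f)-H(Y|X)\ge0$ is the excess loss. The uniform classifier has $\Delta\le\ln K$.
- A learner is a randomized map from $N$ i.i.d. training samples to a classifier $\hat f$.
- $D$ is an independent validation set of $n$ i.i.d. samples.

All maps are assumed measurable.

**Provers and Evidence**

**Definition 1.** A *prover* $R$ assigns a rejection probability $R_f(D)\in[0,1]$ to every $f$ and $D$. It has *level* $\alpha$ if $\mathbb E_{D\sim\mathcal P_f^n}R_f(D)\le\alpha$ for all $f$ and $\mathcal P$. Its *advantage* against $f$ is

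$$\operatorname{adv}_R(f)=\mathbb E_{D\sim\mathcal P^n}R_f(D)-\mathbb E_{D\sim\mathcal P_f^n}R_f(D).$$

The level condition says that the truth usually passes. It is the completeness condition of Gao et al., and it is our only restriction. In particular, the prover may depend on the whole function $f$ in any way.

The strength of a rejection is commonly measured by a betting score, or e-value (Shafer, 2021; Grünwald et al., 2024).

**Definition 2.** A *betting prover* $S$ assigns a score $S_f(D)$, taking values in some compact subinterval of $(0,\infty)$, such that $\mathbb E_{D\sim\mathcal P_f^n}S_f(D)\le1$ for all $f$ and $\mathcal P$. The *evidence* against $f$ is $\ln S_f(D)$.

By Markov's inequality, the evidence against the truth reaches $\ln(1/\alpha)$ with probability at most $\alpha$.

The prover is announced first, then the learner is chosen, and then the distribution. The values of the two resulting games are

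$$V(n,N,K)=\sup_{\mathcal X,\,S}\ \inf_{\text{learner}}\ \sup_{\mathcal P}\ \mathbb E\ln S_{\hat f}(D),$$

$$W(n,N,K)=\sup_{\mathcal X,\,\alpha,\,R\text{ of level }\alpha}\ \inf_{\text{learner}}\ \sup_{\mathcal P}\ \big(\mathbb E R_{\hat f}(D)-\alpha\big).$$

The expectations are over the training set, the learner's coins and $D\sim\mathcal P^n$.

**Theorem 1.** For all $n\ge2$, $N\ge0$ and $K\ge2$,

$$V(n,N,K)=\frac{n\ln K}{\lfloor N/(n-1)\rfloor+1}.$$

**Theorem 2.** There is a universal $c>0$ such that, for all $n\ge2$, $N\ge1$ and $K\ge2$,

$$c\,\min\Big\{1,\ n\sqrt{\tfrac{\ln K}{N}}\Big\}\ \le\ W(n,N,K)\ \le\ \min\Big\{1,\ n\sqrt{\tfrac{\ln K}{2N}}\Big\}.$$

The critical size of a validation set is therefore $\sqrt{N/\ln K}$. Well below it, any prover can be made to accept a learned classifier almost as often as it accepts the truth, however complicated the truth is. Above it, a single prover has constant advantage against every learner on some distribution.

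**Paper Outline**

Section 2 explains the quadratic scale and gives the lower bounds (Theorem 3). Section 3 gives the learner (Theorem 4) and its applications. Together these two results imply Theorems 1 and 2. All proofs are in the appendix.

**Related Work**

In sequential prediction, a forecaster with no knowledge of the process can be calibrated (Foster and Vohra, 1998). It can even pass any finite-horizon test that the truth passes (Sandroni, 2003; Vovk and Shafer, 2005). Such a forecaster reacts to the labels during the test, whereas a classifier is fixed before validation begins. Theorem 1 is a counterpart of Sandroni's theorem for fixed classifiers, and it measures the training data that this restriction costs.

For fixed classifiers, much is known about particular guarantees. Rossellini et al. (2025) and Bairaktari et al. (2026) study calibration measures that are both testable and useful for decisions. Hébert-Johnson et al. (2018) introduced multicalibration.

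The closest framework is outcome indistinguishability (Dwork et al., 2021), which already gives attainability with polynomially many samples. Its hybrid argument turns advantage $\epsilon$ on $n$ samples into advantage $\epsilon/n$ on one. This leads to order $n^2/\epsilon^2$ boosting rounds, so even one fresh batch per round costs $n^3/\epsilon^2$ samples. Noarov and Roth (2026) obtain near-optimal bounds for tests that see one sample and the prediction on it. Vadhan (2017) and Kothari and Livni (2018) turn refutation algorithms into learners, the latter with sample size cubic in $n$. We know of no earlier tight bound for general provers.

Our upper bound combines the hybrid argument with the martingale view of testing used by Vovk and Shafer. Its entropy budget resembles those in correlation rounding (Raghavendra and Tan, 2012) and in finite de Finetti theorems (Berta et al., 2024). Our exact lower bound uses replicated secret sharing (Ito et al., 1987), list decoding in the spirit of Goldreich and Levin (1989), and authentication by random hashing (Wegman and Carter, 1981). Samples that carry keys also appear in lower bounds for adaptive data analysis (Steinke and Ullman, 2015).

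## 2 The Quadratic Scale: Motivation & Impossibility Result

Throughout, $n\ge2$ and $T=\lfloor N/(n-1)\rfloor$ unless stated otherwise.

### 2.1 Impossibility result for learners

Call a prover *local* if it sees $f$ only through the predictions $f(\cdot|X_1),\dots,f(\cdot|X_n)$ on the validation features.

**Theorem 3.** Fix $n$, $N$ and $K$.

(a) For every $\zeta>0$, there are a finite $\mathcal X$ and a betting prover $S$ such that every learner has, for some $\mathcal P$,
$$\mathbb E\ln S_{\hat f}(D)\ge\frac{n\ln K}{T+1}-\zeta.$$

(b) If $N\ge1$, there are a finite $\mathcal X$ and a local prover $R$ of level $1/2$ such that every learner has, for some $\mathcal P$,
$$\mathbb ER_{\hat f}(D)\ge\frac12+c\min\Big\{1,\ n\sqrt{\ln K/N}\Big\}.$$
Here $c>0$ is universal.

### 2.2 Why the cost is quadratic

**Example 1.** Let the features be uniform on $N$ points, each with a fixed label chosen at random. The training set misses about a $1/e$ fraction of the points. When $1\ll n\ll N$, the validation set contains about $n^2/(2N)$ repeated features. At each repeat of a missed point, the prover can predict a label that the classifier cannot. This yields evidence of about $n^2\ln K/(2eN)$.

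Repeats are the event that Gao et al. exclude in their impossibility theorem. Theorem 1 shows that no prover, however elaborate, improves on this example by more than a constant factor.

### 2.3 The idea behind the exact constant

Give every data point a key and a random stage $t\in\{1,\dots,T+1\}$. Lock its label so that $t(n-1)$ keys are needed to open it. The learner cannot open the last stage. A prover holding the keys that the learner used could add $n-1$ keys from the validation set and open one more stage. It would then predict an extra $1/(T+1)$ fraction of the labels, which gives the value in Theorem 1.

The difficulty is that the prover sees only $f$. We arrange that predicting the labels at one stage reveals a message, and that this message together with $n-1$ *new* keys opens the next stage. Each message is tied to a random set $B$ of keys that may have been used to obtain it, so the learner cannot count a key twice. The prover is not hindered, because deleting $n-1$ random keys from $B$ barely changes the distribution of $B$.

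## 3 Passing an Arbitrary Prover

### 3.1 The Learning Result

Let $S$ be any score with values in a compact subinterval of $(0,\infty)$. For a classifier $f$ and $0\le i\le n$, define

$$M_i(x_{1:n},y_{1:i})=\sum_{y_{i+1},\dots,y_n}S_f\big((x_1,y_1),\dots,(x_n,y_n)\big)\prod_{k>i}f(y_k|x_k).$$

This is the expected score when the last $n-i$ labels are simulated from $f$.

> **Algorithm 1.** Start from a classifier $f_0$. For $t=0,\dots,T-1$:
>
> 1. Choose $i\in\{1,\dots,n\}$ uniformly at random.
> 2. Put $n-1$ fresh training samples in the positions $k\ne i$.
> 3. With $M_i$ and $M_{i-1}$ computed from $f_t$, and with $(x,y)$ in position $i$, set
> $$f_{t+1}(y|x)=f_t(y|x)\,\frac{M_i}{M_{i-1}}.$$
>
> Output one of $f_0,\dots,f_T$ uniformly at random.

Since $\sum_yf_t(y|x)M_i=M_{i-1}$, each update is again a classifier. The update treats $x$ as a member of an imagined validation set, and moves the prediction toward the labels on which the prover would have won.

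**Theorem 4.** Let $\mathcal P$ be any distribution with $\Delta(f_0)<\infty$.

(a) For a betting prover $S$, Algorithm 1 satisfies
$$\mathbb E\ln S_{\hat f}(D)\le\frac{n\Delta(f_0)}{T+1}.$$

(b) For a prover $R$ and $\lambda>0$, Algorithm 1 run with the score $e^{\lambda R}$ satisfies
$$\mathbb E\operatorname{adv}_R(\hat f)\le\frac\lambda8+\frac{n\Delta(f_0)}{\lambda(T+1)}.$$

Take $f_0$ uniform. Then Theorems 3(a) and 4(a) give Theorem 1. With $\lambda=\sqrt{8n\ln K/(T+1)}$, the bound in (b) is at most $\sqrt{n\ln K/(2(T+1))}$. Since $T+1>N/n$, this and Theorem 3(b) give Theorem 2.

### 3.2 Applications of Theorem 4

#### 3.2.1 From verifying a guarantee to attaining it

A *guarantee* is a set $\mathcal G$ of pairs $(f,\mathcal P)$. It is *verifiable with $n$ samples* if some prover of level $1/3$ rejects with probability at least $2/3$ whenever $(f,\mathcal P)\notin\mathcal G$.

**Claim 1.** Fix $\delta>0$. If $\mathcal G$ is verifiable with $n$ samples, then a learner with $O_\delta(n^2\ln K)$ samples achieves $(\hat f,\mathcal P)\in\mathcal G$ with probability at least $1-\delta$, for every $\mathcal P$. For small enough $\delta$, this order cannot be improved.

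This gives a general reason for impossibility results such as that of Gao et al. A guarantee that no finite training set can attain on all distributions cannot be verified either.

#### 3.2.2 Implications for learning algorithms

The learner does not need to know which prover will be used, and it does not need to sacrifice accuracy.

**Claim 2.** Let $R^1,R^2,\dots$ be provers on $n$ samples, with positive weights $\pi_j$ summing to one. Fix $f_0$, $\epsilon>0$, $\gamma\in(0,1/2]$ and an integer $T\ge0$. There is a learner using $nT$ samples such that, for every $\mathcal P$ with $\Delta(f_0)<\infty$,

$$\mathbb E\mathcal L(\hat f)\le\mathcal L(f_0)+2\gamma/n,$$

and $\mathbb E\operatorname{adv}_{R^j}(\hat f)\le\epsilon$ for every $j$ satisfying

$$T+1\ge\frac{n\Delta(f_0)+\ln(1/(\gamma\pi_j))}{2\epsilon^2}.$$

For example, one learner with $O(n^2\ln K/\epsilon^2)$ samples handles each of $2^n$ given provers. The claim also extends the proposal of learning under a calibration constraint. Any verifiable constraint can be imposed on an existing model at an arbitrarily small cost in expected log loss.

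Passing a general test can be computationally hard (Fortnow and Vohra, 2009; Dwork et al., 2021). For local provers it is not.

**Claim 3.** Let $R$ be a local prover given as a randomized algorithm, and let $\epsilon\in(0,1]$. A learner achieves $\mathbb E\operatorname{adv}_R(\hat f)\le\epsilon$ with $O(n^2\ln K/\epsilon^2)$ samples. Training $\hat f$, and evaluating it at a point, take $\operatorname{poly}(n,K,1/\epsilon)$ arithmetic operations and runs of $R$.

#### 3.2.3 Connection to outcome indistinguishability

Outcome indistinguishability asks for one classifier with small advantage against all tests in a family simultaneously.

**Claim 4.** Let $\mathcal R$ be a finite family of provers on $n$ samples, closed under $R\mapsto1-R$, and let $\epsilon\in(0,1]$. A learner achieves $\mathbb E\max_{R\in\mathcal R}|\operatorname{adv}_R(\hat f)|\le\epsilon$ with

$$O\Big(\frac{n^2\ln K}{\epsilon^2}\Big)+\tilde O\Big(\frac{n^{3/2}\sqrt{\ln K}\,\ln|\mathcal R|}{\epsilon^3}\Big)$$

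samples. For $\epsilon$ below a universal constant, $\Omega(n^2\ln K/\epsilon^2)$ samples are necessary even for two local provers.

Here $\tilde O$ hides powers of $\log(n\ln K/\epsilon)$. The bounds match once $n$ exceeds $(\ln|\mathcal R|/\epsilon)^2$ by such logarithmic factors. In that range, tests that read the classifier's code cost no more data in the worst case than tests that see only its predictions.

#### 3.2.4 Connection to refutation

Let $\mathcal C$ be a nonempty class of $\pm1$-valued functions, and let $\mathcal Q$ be a distribution on $\mathcal X$. A *$\delta$-refuter* receives $n$ i.i.d. samples with feature marginal $\mathcal Q$. It reports structure with probability at least $2/3$ if $\mathbb E[g(X)Y]\ge\delta$ for some $g\in\mathcal C$. It does so with probability at most $1/3$ if the labels are independent fair signs.

**Claim 5.** A $\delta$-refuter yields an agnostic learner for $\mathcal C$ under $\mathcal Q$ that has excess classification error at most $2\delta$ with probability at least $0.9$. The learner uses $O(n^2)$ samples, and $\operatorname{poly}(n)$ arithmetic operations and runs of the refuter.

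This improves the cubic bound of Kothari and Livni (2018), and the exponent $2$ is optimal. Indeed, take all functions on $u$ equally likely points and a small constant $\delta$. Comparing labels at repeated features refutes with $O(\sqrt u)$ samples, while learning needs $\Omega(u)$.

## 4 Conclusion

In the agnostic setting, every verifiable interpretation of conditional probability estimates can be attained with quadratically more data, and Theorem 1 gives the exact worst-case rate of exchange. The same result limits what validation can mean. A known test with far fewer than $\sqrt{N/\ln K}$ samples can be passed on every distribution, including those on which the true probabilities cannot be learned.

Two constants remain open. We determine $W$ only up to a constant factor. Also, our exact lower bound uses a very large feature space whose marginal is unknown to the learner, and we do not know the exact value of the game when the marginal is known.

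## Appendix

### Proof of Theorem 3(a)

Put $m=n-1$, so that $(T+1)m>N$. Fix $\eta\in(0,1/6)$ and an integer $s\ge\eta^{-3}$. We will choose $p\in(0,1)$, then an integer $\ell$, and finally an integer $q$. None of these depends on the learner.

**Keys and messages.** For each $J\subseteq[\ell]$, draw $\rho_J$ independently and uniformly from $[q]$. Let $\mathcal Z$ be the set of tables indexed by the subsets of $[\ell]$, with entries in $[q]\cup\{\bot\}$. Define the following tables, with $\bot$ in all unlisted entries:

$$\kappa_j=(\rho_J:\ j\notin J),\qquad z_{t,B}=(\rho_J:\ |J\cap B|<tm).$$

Here $j\in[\ell]$, $B\subseteq[\ell]$ and $0\le t\le T+1$. We call $\kappa_j$ a key and $z_{t,B}$ a message. The messages $z_{0,B}$ are empty.

**Lemma 1.** If $t\ge1$, $I\subseteq B$ and $|I|=m$, then $z_{t,B}$ is obtained from $z_{t-1,B\setminus I}$ and $(\kappa_j)_{j\in I}$ by copying entries, according to a rule that does not depend on $\rho$.

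*Proof.* Let $|J\cap B|<tm$. If some $j\in I$ lies outside $J$, then $\rho_J$ is an entry of $\kappa_j$. Otherwise $I\subseteq J$, and $|J\cap(B\setminus I)|=|J\cap B|-m<(t-1)m$. In that case $\rho_J$ is an entry of $z_{t-1,B\setminus I}$. ∎

**The distributions.** A sample from $\mathcal P_\rho$ is generated as follows.

1. Independently and uniformly, draw an identity $j\in[\ell]$, a stage $t\in[T+1]$, a function $\sigma:\mathcal Z\to[s]$ and a function $h:\mathcal Z\to\mathcal Y$.
2. Draw $B$ by including each element of $[\ell]\setminus\{j\}$ independently with probability $p$. Denote this law by $\mu_j$.
3. Form the table of tags $\tau(t',B')=\sigma(z_{t',B'})$, for all $t'\in[T+1]$ and $B'\subseteq[\ell]$.
4. Form the context $C=(j,\kappa_j,\sigma,\tau)$. The feature is $X=(C,t,B,h)$, and the label is $Y=h(z_{t,B})$.

Let $\mathcal X$ be the finite set of all tuples of this format, with arbitrary key and tag table. It does not depend on $\rho$.

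For a classifier $f$, define the list

$$\Lambda_f(C,t,B)=\Big\{z\in\mathcal Z:\ \mathbb E_h\,f\big(h(z)\,\big|\,C,t,B,h\big)>\tfrac1K+\eta\Big\}.$$

**Lemma 2.** Every list has at most $\eta^{-2}$ elements.

*Proof.* Consider functions of $(h,y)$ with inner product $\langle u,v\rangle=\mathbb E_h\sum_yu(h,y)v(h,y)$. Let $u_z(h,y)=\mathbf 1\{h(z)=y\}-1/K$. These functions have norm at most one. They are orthogonal, because the values $h(z)$ are independent and uniform.

The function $v(h,y)=f(y|C,t,B,h)$ also has norm at most one. Bessel's inequality gives $\sum_z\langle u_z,v\rangle^2\le1$, and each $z$ in the list has $\langle u_z,v\rangle>\eta$. ∎

**The prover.** Write $X_i=(C_i,t_i,B_i,h_i)$, where $C_i$ has identity $j_i$, hash function $\sigma_i$ and tags $\tau_i$. Let $I_i=\{j_k:k\ne i\}$, and fix an index $i'\ne i$. The prover tries to guess $Y_i$ from $f$ and the features alone.

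1. It abstains unless the $n$ identities are distinct and $I_i\subseteq B_i$.
2. If $t_i=1$, it takes $z$ to be the empty message. Otherwise it looks for $z\in\Lambda_f(C_i,t_i-1,B_i\setminus I_i)$ such that $\sigma_{i'}(z)=\tau_{i'}(t_i-1,B_i\setminus I_i)$. It abstains unless there is exactly one such $z$.
3. It applies the rule of Lemma 1 to $z$ and the keys of the other samples. With $\hat z$ denoting the result, it guesses $\hat y_i=h_i(\hat z)$.

Set $e_i=1$ if the prover abstains, and otherwise set

$$e_i=\eta+(1-\eta)\frac{\mathbf 1\{Y_i=\hat y_i\}}{\max\{f(\hat y_i|X_i),\eta\}}.$$

The score is $S_f(D)=\prod_ie_i$. Each factor lies in $[\eta,1/\eta]$. If the labels are drawn from $f$, then conditionally on any features the factors are independent and have mean at most one. Hence $S$ is a betting prover.

**Choice of $p$ and $\ell$.**

**Lemma 3.** We can choose $p$ and $\ell$ so that, for every $j$ and every family $\mathcal B$ of subsets of $[\ell]\setminus\{j\}$,

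$$\Pr\big(\text{identities distinct},\ I_i\subseteq B_i,\ B_i\setminus I_i\in\mathcal B\ \big|\ j_i=j\big)\ge\mu_j(\mathcal B)-\eta.$$

*Proof.* Fix $A\subseteq[\ell]\setminus\{j\}$ and let $a=\ell-1-|A|$. For the event to occur with $B_i\setminus I_i=A$, the other $m$ identities must be distinct and lie outside $A\cup\{j\}$, and $B_i$ must equal $A\cup I_i$. This has probability $\mu_j(A)w(A)$, where

$$w(A)=\frac{a(a-1)\cdots(a-m+1)}{\ell^m}\Big(\frac p{1-p}\Big)^m.$$

Summing over $A\in\mathcal B$ gives at least $\mu_j(\mathcal B)-\mathbb E_{\mu_j}(1-w)_+$.

As $\ell\to\infty$, we have $a/\ell\to1-p$ in probability under $\mu_j$. Thus $w\to p^m$ in probability, and $\mathbb E_{\mu_j}(1-w)_+\to1-p^m$. Choose $p$ with $1-p^m<\eta$, and then take $\ell$ large. ∎

**Choice of $q$.** Fix a learner, and let $f$ be its output on $N$ samples from $\mathcal P_\rho$. From now on, probabilities include the draw of $\rho$. Given $\rho$, $f$ and $C_i$, define

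$$\mathcal B_t=\{B\subseteq[\ell]\setminus\{j_i\}:\ z_{t,B}\in\Lambda_f(C_i,t,B)\},\qquad 1\le t\le T+1.$$

Let $\mathcal B_0$ consist of all subsets of $[\ell]\setminus\{j_i\}$. Put $\gamma_t=\mu_{j_i}(\mathcal B_t)$, so that $\gamma_0=1$.

**Lemma 4.** For $q$ large enough, every learner satisfies $\mathbb E\gamma_{T+1}\le\eta$.

*Proof.* We must bound the probability that $z_{T+1,B_i}\in\Lambda_f(C_i,T+1,B_i)$. Condition on the learner's coins, on the variables $(j,t,\sigma,h,B)$ of all training samples, and on $(j_i,\sigma_i,B_i)$. These are independent of $\rho$.

Let $J^*$ consist of $j_i$ and the training identities. Condition also on $\rho_J$ for every $J\ne J^*$. The remaining entry $\rho_{J^*}$ is still uniform.

No key in the training set or in $C_i$ contains $\rho_{J^*}$. The list therefore depends on $\rho_{J^*}$ only through $N$ labels and $N+1$ tag tables. Together these take at most

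$$\Gamma=K^Ns^{(N+1)(T+1)2^\ell}$$

values. By Lemma 2, the union of all possible lists has at most $\Gamma\eta^{-2}$ elements.

Since $j_i\notin B_i$, we have $|J^*\cap B_i|\le N<(T+1)m$. Thus $\rho_{J^*}$ is an entry of $z_{T+1,B_i}$, and this message is uniform over $q$ distinct tables. The probability in question is at most $\Gamma\eta^{-2}/q$. Take $q\ge\Gamma\eta^{-3}$. ∎

**The evidence.** Let $\mathcal E_i$ be the event that the identities are distinct and

$$I_i\subseteq B_i,\qquad B_i\setminus I_i\in\mathcal B_{t_i-1},\qquad B_i\notin\mathcal B_{t_i}.$$

Given $(\rho,f,C_i)$, the variables $t_i$, $B_i$ and the other identities are independent, with their original laws. Lemma 3 therefore gives

$$\Pr(\mathcal E_i\mid\rho,f,C_i)\ge\frac1{T+1}\sum_{t=1}^{T+1}(\gamma_{t-1}-\eta-\gamma_t)=\frac{1-\gamma_{T+1}}{T+1}-\eta.$$

By Lemma 4,

$$\Pr(\mathcal E_i)\ge\frac{1-\eta}{T+1}-\eta.\tag{1}$$

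Define

$$U_i=\mathbf 1_{\mathcal E_i}\,\ln\frac{1-\eta}{f(Y_i|X_i)+\eta},$$

and note that $U_i\le\ln(1/\eta)$. Condition on $\rho,f,C_i,t_i,B_i$ and all identities. This determines $\mathcal E_i$ and leaves $h_i$ uniform. On $\mathcal E_i$, the message $z_{t_i,B_i}$ is not in its list, so $\mathbb E_{h_i}f(Y_i|X_i)\le1/K+\eta$. Jensen's inequality yields

$$\mathbb EU_i\ge\Pr(\mathcal E_i)\,\ln\frac{1-\eta}{1/K+2\eta}.\tag{2}$$

The logarithm is positive because $\eta<1/6$.

Let $\mathcal F_i$ be the event that, in step 2 of the prover, a list element other than the true message passes the tag check. The function $\sigma_{i'}$ is independent of the list and the true message. Hence $\Pr(\mathcal F_i)\le\eta^{-2}/s\le\eta$.

Outside $\mathcal F_i$, Lemma 1 shows that every guess is correct, so $e_i\ge1$. If $\mathcal E_i$ also holds, the prover does make a guess, and $e_i\ge(1-\eta)/(f(Y_i|X_i)+\eta)$. Thus $\ln e_i\ge U_i$ outside $\mathcal F_i$. On $\mathcal F_i$ we still have $\ln e_i\ge\ln\eta\ge U_i-2\ln(1/\eta)$.

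Combining these bounds with (1) and (2), and summing over $i$,

$$\mathbb E\ln S_f(D)\ge n\left[\Big(\frac{1-\eta}{T+1}-\eta\Big)\ln\frac{1-\eta}{1/K+2\eta}-2\eta\ln\frac1\eta\right].$$

The left side is an average over $\rho$, so the bound holds for some $\mathcal P_\rho$. The right side tends to $n\ln K/(T+1)$ as $\eta\to0$. ∎

### Proof of Theorem 3(b)

Let $d=\lfloor\log_2K\rfloor$. Identify $\{\pm1\}^d$ with a subset of $\mathcal Y$, and let $b:\mathcal Y\to\{\pm1\}^d$ be any map that is the identity on this subset. Put $\delta=1/(4\sqrt{N+1})$, and let $\ell\ge4N$ be large.

Draw a uniform matrix $\theta\in\{\pm1\}^{\ell\times d}$ with rows $\theta(1),\dots,\theta(\ell)$. Under $\mathcal P_\theta$, a feature is a pair $(j,w)$. The identity $j$ is uniform in $[\ell]$. Independently, $w$ is a matrix of independent signs with mean $\delta\theta$. The label is $\theta(j)$.

Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. The prover draws $\tilde Y_i\sim f(\cdot|X_i)$ for $i\le n_1$ and computes

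$$Z=\sum_{i\le n_1}\sum_{k>n_1}\Big\langle\frac{b(Y_i)-b(\tilde Y_i)}2,\ w_k(j_i)\Big\rangle.$$

It rejects if $Z>0$, and tosses a fair coin if $Z=0$. If the labels come from $f$, exchanging the real and simulated labels preserves their law and negates $Z$. The rejection probability is then exactly $1/2$, for any feature marginal.

Now let $f$ be the output of a learner, and average over $\theta$. Let $G\le n_1d$ be the total number of coordinates in which $b(Y_i)$ and $b(\tilde Y_i)$ differ, over all $i\le n_1$.

With probability at least $3/4$, the identity $j_i$ is absent from the training set. In that case, a given coordinate of $\theta(j_i)$ influences $\tilde Y_i$ only through $N+1$ noisy copies. One copy has divergence $\delta\ln\frac{1+\delta}{1-\delta}\le3\delta^2$ between its two possible laws. By Pinsker's inequality, the two joint laws have total variation distance at most $\sqrt{3/32}<1/3$. The coordinate is therefore guessed wrongly with probability at least $1/3$. It follows that $\mathbb EG\ge n_1d/4$.

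Condition on $\theta$, $f$, the first $n_1$ samples and their simulated labels. If $j_1,\dots,j_{n_1}$ are distinct, then $Z$ is a sum of $Gn_2$ independent signs with mean $\delta$. By the standard estimate for a majority vote, the rejection probability is at least $1/2+c_0\phi(G)$. Here $\phi(u)=\min\{1,\delta\sqrt{un_2}\}$, and $c_0\in(0,1/2]$ is universal.

The function $\phi$ is concave and vanishes at zero, so $\mathbb E\phi(G)\ge\phi(n_1d)/4$. Allowing for repeated identities,

$$\mathbb ER_f(D)\ge\frac12+\frac{c_0}4\min\big\{1,\delta\sqrt{n_1n_2d}\big\}-\frac{n^2}\ell.$$

We have $n_1n_2\ge2n^2/9$, $d\ge\frac12\log_2K$ and $N+1\le2N$. Taking $\ell$ large proves the bound on average over $\theta$, and hence for some $\theta$. ∎

### Proof of Theorem 4

**Lemma 5.** Let $f'$ result from one update of a classifier $f$ with finite loss. Then

$$n\big(\mathcal L(f)-\mathbb E\mathcal L(f')\big)=\mathbb E_{D\sim\mathcal P^n}\ln\frac{S_f(D)}{M_0(X_{1:n})}.$$

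*Proof.* Fix $i$ and the other $n-1$ samples. The loss is an expectation over an independent sample from $\mathcal P$, which we may name $(X_i,Y_i)$. Thus

$$\mathcal L(f)-\mathcal L(f')=\mathbb E_{(X_i,Y_i)}[\ln M_i-\ln M_{i-1}].$$

Averaging over the other samples turns this into an expectation over $D\sim\mathcal P^n$. Averaging over $i$ makes the sum telescope to $\frac1n\mathbb E[\ln M_n-\ln M_0]$, and $M_n=S_f(D)$. All these logarithms are bounded. ∎

For the analysis, define $f_{T+1}$ by one more update on imaginary samples. Let $r(f)$ denote the right side of Lemma 5. Summing over the rounds and using $\mathcal L(f_{T+1})\ge H(Y|X)$ gives

$$\mathbb Er(\hat f)=\frac1{T+1}\sum_{t=0}^T\mathbb Er(f_t)\le\frac{n\Delta(f_0)}{T+1}.\tag{3}$$

For (a), Jensen's inequality gives $\mathbb E\ln M_0\le\ln\mathbb E_{\mathcal P_f^n}S_f\le0$. Hence $r(f)\ge\mathbb E\ln S_f(D)$, and (3) proves the bound.

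For (b), let $\bar R_f(X_{1:n})$ be the mean of $R_f$ when all labels are drawn from $f$. Hoeffding's lemma gives $\ln M_0\le\lambda\bar R_f+\lambda^2/8$. Therefore

$$r(f)\ge\lambda\operatorname{adv}_R(f)-\lambda^2/8,\tag{4}$$

and (3) again proves the bound. ∎

### Proof of Claim 1

A majority vote over $O(\log(2/\delta))$ independent runs gives a prover of level $\delta/4$ that rejects with probability at least $1/2$ outside $\mathcal G$. By Theorem 4(b), a learner with $O_\delta(n^2\ln K)$ samples is rejected with probability at most $\delta/2$. Hence it violates $\mathcal G$ with probability at most $\delta$.

For optimality, take the prover of Theorem 3(b) with $N=\lfloor n^2\ln K\rfloor$. Let $\mathcal G$ consist of the pairs that it rejects with probability less than $1/2+c/2$. A constant number of repetitions verifies $\mathcal G$. Every learner with $N$ samples is rejected with probability at least $1/2+c$ on some distribution. On that distribution it violates $\mathcal G$ with probability at least $c$. ∎

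### Proof of Claim 2

Let $\lambda=4\epsilon$. For $j\ge1$, let $S^j$ be the score $e^{\lambda R^j}$ divided by its own $M_0$. Let $S^0=1$. All these scores lie in $[e^{-\lambda},e^\lambda]$ and have $M_0=1$.

Start with weights $w_0^0=1-\gamma$ and $w_0^j=\gamma\pi_j$, and write $\Phi_t=\sum_jw_t^j$. In round $t$, draw a fresh batch $D_t$ of $n$ samples. Update $f_t$ as in Algorithm 1, using the samples of $D_t$ outside position $i$ and the score $\sum_jw_t^jS^j/\Phi_t$. Then set $w_{t+1}^j=w_t^jS^j_{f_t}(D_t)$. Output a uniformly random one of $f_0,\dots,f_T$.

The mixed score has $M_0=1$, and its value on $D_t$ is $\Phi_{t+1}/\Phi_t$. Applying Lemma 5 conditionally on the past gives

$$n\big(\mathcal L(f_0)-\mathbb E\mathcal L(f_t)\big)=\mathbb E\ln\Phi_t.$$

The loss bound follows from $\ln\Phi_t\ge\ln(1-\gamma)\ge-2\gamma$.

Add one imaginary round and use $\Phi_{T+1}\ge w_{T+1}^j$. By (4),

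$$n\Delta(f_0)\ge\ln(\gamma\pi_j)+(T+1)\Big(\lambda\,\mathbb E\operatorname{adv}_{R^j}(\hat f)-\frac{\lambda^2}8\Big).$$

Substituting $\lambda=4\epsilon$ gives the bound on the advantage. ∎

### Proof of Claim 3

Let $f_0$ be uniform and $\lambda=\epsilon$. Let $S$ be the expectation, over the prover's coins, of $\exp(\lambda\mathbf 1\{\text{reject}\})$. Jensen's inequality and Hoeffding's lemma show that (4) holds for this score.

In each round, draw and store $n$ independent completions. A completion consists of coins for the prover and simulated labels for the positions after $i$. Let $\hat M(x,y)$ be the average of $\exp(\lambda\mathbf 1\{\text{reject}\})$ over the completions, with $(x,y)$ in position $i$. Use the update

$$f'(y|x)=\frac{f(y|x)\hat M(x,y)}{\sum_{y'}f(y'|x)\hat M(x,y')}.$$

The denominator has mean $M_{i-1}$, so its expected logarithm is at most $\ln M_{i-1}$. The estimate $\hat M$ has mean $M_i$ and variance at most $(e^\lambda-1)^2/(4n)\le\lambda^2/n$. The second derivative of $\ln$ is at least $-1$ on $[1,\infty)$, so

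$$\mathbb E\ln\hat M\ge\ln M_i-\lambda^2/(2n).$$

The proof of Theorem 4 now gives

$$\mathbb E\operatorname{adv}_R(\hat f)\le\frac{5\lambda}8+\frac{n\ln K}{\lambda(T+1)}.$$

This is at most $\epsilon$ for $T=\lceil3n\ln K/\epsilon^2\rceil$.

Store the predictions of $f_t$ on the samples used in round $t$. Because $R$ is local, $f_{t+1}(\cdot|x)$ can then be computed from $f_t(\cdot|x)$ with $nK$ runs of $R$. One evaluation takes at most $TnK$ runs, and training needs at most $Tn$ evaluations. ∎

### Proof of Claim 4

We use the following result of Bassily et al. (2016) on optimization queries over finite sets. An analyst adaptively submits $k$ lists, each consisting of $u\ge2$ functions with values in $[-1,1]$. There is a mechanism that uses $\sqrt k\,\beta^{-2}\ln u\cdot\operatorname{polylog}(k/\beta)$ i.i.d. data points and returns one function from each list. With probability at least $1-\beta$, every returned function has population mean within $\beta$ of the largest mean in its list.

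Give this mechanism its own data, treating a batch of $n$ samples as one data point. Take $f_0$ uniform, $T=\lceil2n\ln K/\epsilon^2\rceil$, $k=T+1$, $\beta=\epsilon/6$ and $\lambda=2\epsilon$.

In round $t$, submit the functions $R_{f_t}-\bar R_{f_t}$ for $R\in\mathcal R$. Their means are the advantages against $f_t$. If the mechanism selects $R^t$, update $f_t$ with the score $e^{\lambda R^t}$ on fresh samples.

Lemma 5 and (4) apply conditionally on the past and on $R^t$. Therefore

$$\frac1{T+1}\sum_{t=0}^T\mathbb E\operatorname{adv}_{R^t}(f_t)\le\frac\lambda8+\frac{n\ln K}{\lambda(T+1)}\le\frac\epsilon2.$$

In expectation, the selected advantage is within $\beta+2\beta=\epsilon/2$ of the largest. Since $\mathcal R$ is closed under complements, the largest advantage equals the largest absolute advantage. Adding the samples used for updates and for selection gives the upper bound.

For the lower bound, apply Theorem 3(b) and take the family $\{R,1-R\}$. ∎

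### Proof of Claim 5

Write $\nu(x)=2f(1|x)-1$ and $\hat g(x)=\operatorname{sign}\nu(x)$, breaking ties arbitrarily. Consider the guarantee

$$\mathbb E[g(X)(Y-\nu(X))]<2\delta\ \text{ for all }g\in\mathcal C,\qquad\mathbb E[\hat g(X)(Y-\nu(X))]\ge-2\delta.$$

To verify the first part, replace each label by a random sign with mean $(Y-\nu(X))/2$ and run the refuter. Under $\mathcal P_f$ the new labels are independent fair signs. If the first part fails, they have correlation at least $\delta$ with some $g\in\mathcal C$. The second part is verified by an empirical average over $O(\delta^{-2})$ samples.

A refuter must distinguish labels with conditional mean $\delta g(x)$ from fair signs. The divergence per sample is at most $\delta^2$, so $n=\Omega(\delta^{-2})$. After a constant number of repetitions, we therefore have a local prover on $O(n)$ samples that verifies the guarantee for distributions with marginal $\mathcal Q$.

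Claim 3 and the argument of Claim 1 attain the guarantee with probability $0.9$ from $O(n^2)$ samples. That argument uses the level of the prover only under $\mathcal P_f$, whose marginal is $\mathcal Q$. When the guarantee holds, every $g\in\mathcal C$ satisfies

$$\mathbb E[\hat gY]\ge\mathbb E|\nu|-2\delta\ge\mathbb E[g\nu]-2\delta\ge\mathbb E[gY]-4\delta.$$

The classification error of $g$ is $(1-\mathbb E[gY])/2$, so $\hat g$ has excess error at most $2\delta$. ∎
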